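# Posterior Predictives Learn without Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior-data fitted network (PFN) is trained to reproduce the posterior predictive distribution (PPD) of a simulator and is then applied to real data. General guarantees that the PPD learns on such data require entropy-type conditions on the prior, or hold only on average over sample sizes. We show that a single number, the redundancy $r_n$ of the labels given the features, controls the PPD at every sample size. The only assumption is that simulated labels carry some noise. For every such prior and every data distribution, the mean squared error is $O(\sqrt{r_{n+1}/n})$ and the squared bias is $O(r_{n+1}/n)$. In particular, Kullback–Leibler support alone makes the PPD of a factorizing prior consistent. The square root is sharp, and the noise assumption cannot be dropped. Bagging removes the square root. The bounds also cover priors that model the features and get them wrong. As an application, we give a causal prior whose PPD is universally consistent and, after bagging, attains adaptive near-minimax rates for every feature distribution.

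## 1 Introduction

### 1.1 PPDs in a Nutshell

A PFN (Müller et al., 2022) is pre-trained on tables drawn from a simulator, called the prior. The pre-training loss is minimized by the PPD: the simulator's conditional law of a test label, given the test feature and a training set. The network is then used on data that the simulator did not produce. A perfectly trained PFN is therefore as good as the PPD is on those data, at the sample size at hand.

For this reason, Nagler (2023) begins his theory of PFNs by asking when PPDs learn. He gives sufficient conditions for priors that factorize into a feature part and a label part. He leaves rates for the causal prior of TabPFN (Hollmann et al., 2023) open, and suggests bagging as a way around size limits.

### 1.2 Known Guarantees

There are two classical routes. The first shows that the whole posterior concentrates. Prior mass near the truth is not enough for this (Barron et al., 1999), so one adds entropy or summability conditions. These are hard to check for a simulator.

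The second route needs prior mass only (Barron, 1987). It bounds the risk *averaged over sample sizes* and leaves room for failure at the size we care about. Martin et al. (2012) ask whether its rate carries over to the PPD itself, and argue informally that it should.

Causal priors pose a further problem, because they do not factorize. Both routes then measure how well the prior fits the *joint* law of labels and features. If the feature model is wrong, neither guarantees good predictions.

### 1.3 Summary

We develop a third route, which analyzes the PPD directly at one sample size.

- **Theoretical framework** (Section 2): We define the redundancy $r_n$ for arbitrary priors. It does not charge for a poor fit to the features.
- **When PPDs learn** (Section 3): With label noise in the prior, the risk is at most of order $\sqrt{r_n/n}$. A factorizing prior has a consistent PPD if and only if $r_n=o(n)$. The square root is attained. So consistency carries over from averages to the PPD, but the rate does not.
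- **Why PPDs can be slow** (Section 4): The squared bias is at most of order $r_n/n$, so the square root comes from variance. Bagging attains risk $r_n/n$. For factorizing priors, an oracle inequality holds under arbitrary misspecification.
- **Insights on specific priors** (Section 5): A small change to any simulator protects its PPD against a wrong feature model. For a causal prior, this gives universal consistency and adaptive rates.

Section 6 discusses limitations. The proofs are collected in Appendix A.

### 1.4 Related Work

**Bayesian consistency.** The first route was developed by Schwartz (1965), Ghosal et al. (2000), Walker (2004), and De Blasi and Walker (2013). Bariletto and Walker (2025) study how it can fail. Entropy conditions can be avoided by averaging PPDs of many sizes (Yang and Barron, 1999; Catoni, 2004) or by tempering the likelihood (Zhang, 2006; Bhattacharya et al., 2019). Neither predictor is the target of PFN pre-training.

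**Theory of PFNs.** Ma et al. (2025) obtain adaptive rates for test tasks drawn within bounded $\chi^2$-divergence of the prior. Cannella et al. (2026) analyze pre-trained Bayes rules through posterior contraction. Kobialka et al. (2026) show that common PFN priors do not factorize, and that a wrong feature model can then make the limiting predictions arbitrarily poor. Section 5 gives a remedy.

**Bagging and tools.** Huggins and Miller (2019) study bagged posteriors under misspecification. Buja and Stuetzle (2006) study bagging through the Hoeffding decomposition. Our key lemma combines the harmonic mean formula for leave-one-out predictions (Gelfand and Dey, 1994) with a change of measure of PAC-Bayesian type. Our lower bounds use random codes near the freezing point of Derrida's (1981) random energy model. They are assembled into one prior in the spirit of Barron et al. (1999).

## 2 Theoretical Framework

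### 2.1 Statistical Model

Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, and features in $\mathcal X\subseteq\mathbb R^d$. The training set $\mathcal D_n=(Y_i,X_i)_{i=1}^n$ and the test pair $(Y,X)$ are iid from an arbitrary distribution $P_0$ with class probabilities $p_0(y\mid x)$. Expectations over data are always under $P_0$.

A *task* $p$ consists of a feature law and class probabilities $p(y\mid x)$. A prior $\Pi$ on tasks *factorizes* if these two parts are independent. Unless stated otherwise, we assume a noise floor:

**(F)** There is $\eta\in(0,1/|\mathcal Y|)$ such that $p(y\mid x)\ge\eta$ for all tasks $p$ and all $(y,x)$.

Any simulator satisfies (F) once it replaces each label by a uniform one with probability $\eta|\mathcal Y|$. We do not impose (F) on $p_0$. The best prediction that respects the floor is

$$p^*(y\mid x)=\max\{\eta,\ p_0(y\mid x)/c(x)\},$$

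where $c(x)\ge1$ makes the probabilities sum to one. It has the same most likely labels as $p_0$, and $p^*=p_0$ if $p_0\ge\eta$.

We measure errors by

$$L(q)=-\int\log q(y\mid x)\,dP_0(y,x),\qquad \|q-q'\|^2=\int \mathrm{TV}\{q(\cdot\mid x),q'(\cdot\mid x)\}^2\,dP_0(x).$$

For two classes, the latter is the usual squared error of the class probability.

### 2.2 Posterior Predictive Distribution

Let $\Pi(\cdot\mid x_{1:N})$ be the posterior given $N$ unlabeled rows. If $\Pi$ factorizes, the law of the class probabilities is unchanged. Otherwise we use Bayes' formula with feature densities, $d\Pi(p\mid x_{1:N})\propto\prod_i p(x_i)\,d\Pi(p)$, and assume that it can be normalized $P_0$-almost surely. The features need not have a density under $P_0$. Put

$$Q(y_{1:N}\mid x_{1:N})=\int\prod_{i=1}^N p(y_i\mid x_i)\,d\Pi(p\mid x_{1:N}).$$

The PPD is

$$\pi_n(y\mid x)=\pi(y\mid x,\mathcal D_n)=\frac{Q(Y_{1:n},y\mid X_{1:n},x)}{\sum_{y'}Q(Y_{1:n},y'\mid X_{1:n},x)}.$$

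The test feature enters the posterior, as it does in the minimizer of the pre-training loss (Nagler, 2023, Remark 2.1; Kobialka et al., 2026).

### 2.3 Redundancy

Define

$$\ell_n=-\frac1n\,\mathbb E\log Q(Y_{1:n}\mid X_{1:n}),\qquad r_n=n\{\ell_n-L(p^*)\},\qquad \tau_n=\frac{r_{n+1}}{\eta\,(n+1)}.$$

The *redundancy* $r_n\ge0$ is the excess length of the prior's code for the labels when the features are known.

For factorizing priors, two facts are standard (Barron, 1987). The chain rule gives

$$r_n=\sum_{i=0}^{n-1}\{\mathbb E L(\pi_i)-L(p^*)\}.\tag{1}$$

Jensen's inequality gives $\ell_n\le\int L\,d\Gamma+\mathrm{KL}(\Gamma\,\|\,\Pi)/n$ for every distribution $\Gamma$ on tasks. In particular, for all $\delta>0$,

$$r_n\le n\delta-\log\Pi\{p: L(p)\le L(p^*)+\delta\}.\tag{2}$$

We say that $p^*$ is in the *KL support* if these sets have positive mass for all $\delta>0$.

## 3 When PPDs Learn

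**Theorem 3.1.** For every prior satisfying (F), every $P_0$, and every $n$,

$$2\,\mathbb E\|\pi_n-p^*\|^2\ \le\ \mathbb E L(\pi_n)-L(p^*)\ \le\ 2\sqrt{\tau_n}.$$

The prior may place its remaining mass anywhere, and the posterior need not concentrate. For factorizing priors, the theorem characterizes consistency.

**Corollary 3.2.** Let $\Pi$ factorize and satisfy (F). Then $\mathbb E\|\pi_n-p^*\|^2\to0$ if and only if $r_n=o(n)$. This holds whenever $p^*$ is in the KL support.

The idea is easiest to see when $p^*=p_0$. Draw $p$ from the posterior given $n+1$ labeled rows, and consider

$$\frac1{n+1}\sum_{i=1}^{n+1}\Big\{\frac{p_0(Y_i\mid X_i)}{p(Y_i\mid X_i)}-1\Big\}.$$

Under $P_0$, its expectation is exactly the $\chi^2$-risk of $\pi_n$. If the labels came from the simulator instead, it would be an average of bounded, centered terms that are independent given $p$ and the features. The KL divergence between the two scenarios is $r_{n+1}$. This moves such an average by at most $O(\sqrt{r_{n+1}/n})$.

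By (1), the average risk of a factorizing prior is of order $r_n/n$. One might therefore blame the square root on the proof. The next result rules this out.

**Theorem 3.3.** Let $X$ be uniform on $[0,1]$ and $Y$ an independent fair coin, and put $p^*=p_0$. There is an absolute constant $c>0$ such that:

1. For all integers $1\le J\le cn$, some factorizing prior with $\eta=1/4$ has $r_{n+1}\le J$ and $\mathbb E\|\pi_n-p_0\|^2\ge c\sqrt{J/n}$.
2. One fixed factorizing prior with $\eta=1/4$ has $r_n/n=O(n^{-1/2})$, but $\mathbb P(\|\pi_n-p_0\|^2\ge cn^{-1/4})\ge c$ for infinitely many $n$.
3. Without (F), one fixed factorizing prior has $r_n/n=O(n^{-1/2})$, but $\mathbb P(\|\pi_n-p_0\|^2\ge c)\ge c$ for infinitely many $n$.
4. If a constant column is appended to $X$, one fixed non-factorizing prior with $\eta=1/4$ has the properties in part 2 for *all* large $n$.

Part 2 answers the question of Martin et al. (2012) in the negative, even for rates in probability. Part 3 shows that (F) cannot be dropped from Corollary 3.2. Part 4 shows that (1) fails badly without factorization: the PPD can be slow at every sample size.

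**Remark 3.4.** Theorems 3.1 and 4.1 extend to general label spaces, including density estimation. Replace (F) by $p(y\mid x)\ge\eta\,p_0(y\mid x)$ with $\eta\le1/2$, set $p^*=p_0$, and replace sums over $y$ by integrals. The proofs are unchanged.

## 4 Why PPDs Can Be Slow

### 4.1 Bias, Variance, and Bagging

For $1\le k<n$, let $\bar\pi^B_{n,k}$ be the average of $\pi(\cdot\mid\cdot,\mathcal D_S)$ over $B$ independent, uniformly drawn subsets $S\subset\{1,\dots,n\}$ of size $k$. Let $\bar\pi_{n,k}$ be the average over all such subsets, which corresponds to $B=\infty$.

**Theorem 4.1.** For every prior satisfying (F) and every $P_0$,

$$\|\mathbb E\pi_n-p^*\|^2\le4\tau_n,\qquad \mathbb E\|\bar\pi^B_{n,k}-p^*\|^2\le\frac2\eta\Big(\frac{\tau_k}{1-k/n}+\frac{\sqrt{\tau_k}}B\Big).$$

So the slow rates of Theorem 3.3 under (F) are due to variance. Averaging about $\tau_k^{-1/2}$ predictions from half-samples restores the fast rate.

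This reverses the picture that Nagler (2023, Theorems 6.2 and 6.3) found for a frozen transformer. There, the variance is automatically small and the bias is the obstacle. For the PPD, small redundancy makes the bias small, and the variance is the obstacle.

### 4.2 Arbitrary Misspecification

The bounds so far are useful when the prior can approximate $p^*$. For factorizing priors, we can also compare with whatever the prior does contain.

**Theorem 4.2.** Let $\Pi$ factorize and let $P_0$ be arbitrary.

1. Even without (F), whenever $\ell_n<\infty$,
$$L(\mathbb E\pi_n)\le\ell_n\le\inf_\Gamma\Big\{\int L\,d\Gamma+\frac{\mathrm{KL}(\Gamma\,\|\,\Pi)}n\Big\}.$$
2. Under (F), if $1\le k\le\eta^2n/4$, then $\mathbb E L(\bar\pi_{n,k})\le\ell_k+4^{-k}$.

The leading constant is one. The model need not be convex or have a unique best element. Such bounds were known for the average of PPDs of all sizes (Catoni, 2004). Here they hold for the PPD of a single size.

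## 5 Insights on Specific Priors

### 5.1 Relabeling

Under a non-factorizing prior, the features may push the posterior towards bad label mechanisms. The following construction limits the damage.

Let $\Pi_0$ be any prior and $\Lambda$ any prior on class probabilities, both satisfying (F). Draw a task from $\Pi_0$. With probability $1/2$, keep its feature law but replace its class probabilities by an independent draw from $\Lambda$. Call the resulting prior $\Pi$.

**Lemma 5.1.** For every $P_0$, $\;r_n(\Pi)\le\log2+\min\{r_n(\Pi_0),r_n(\Lambda)\}$.

Both branches must share the same feature generator. Otherwise the features alone may rule one of them out. The prior $\Pi$ generally does not factorize, so (1) is unavailable. Theorems 3.1 and 4.1 are what turn the lemma into a guarantee for predictions.

### 5.2 Causal Priors

We consider a nonparametric idealization of the TabPFN prior, with $\mathcal Y=\{0,1\}$ and $\mathcal X=(0,1)^d$.

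A *causal model* is a finite directed acyclic graph with $d$ feature nodes, one label node, and any number of hidden nodes. The node values are

$$V_v=\Phi\{f_v(V_{\mathrm{pa}(v)})+\sigma_v\varepsilon_v\},\qquad\sigma_v>0,$$

where $\Phi$ is the standard normal distribution function and the $\varepsilon_v$ are independent standard normal. The label indicates whether the label node exceeds $1/2$, and is flipped with probability $\eta$. The label node may be a cause or an effect of the features.

The prior $\Pi_0$ gives positive probability to every graph. Independently for each node, $\sigma_v^{-2}$ is standard exponential and $f_v$ is a *random network*, drawn as follows:

1. Draw $H\ge1$ with $\mathbb P(H=h)=2^{-h}$. List a constant unit, the inputs, $H$ hidden ReLU units, and a linear output, in this order.
2. Draw $H$ edges independently and uniformly among those leading from a unit to a later hidden or output unit. Give them independent standard normal weights.

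Let $\Lambda$ be the law of $p_g(1\mid x)=\eta+(1-2\eta)\Phi\{g(x)\}$, where $g$ is a random network with $d$ inputs. This makes the label a child of all features. Let $\Pi$ be the relabeled prior, and write $\bar\pi_n=\bar\pi_{n,\lfloor n/2\rfloor}$.

**Theorem 5.2.** This prior has the following properties.

1. For **every** distribution $P_0$, $\mathbb E\|\pi_n-p^*\|^2\to0$. The expected misclassification rate of $\pi_n$ converges to the Bayes error.
2. Suppose $p_0=p_f$, where $f$ is an $s$-Hölder function of $t$ of the features. Then, uniformly over all feature distributions,
$$\mathbb E\|\bar\pi_n-p_0\|^2\lesssim n^{-2s/(2s+t)}\log^3n.$$
3. Suppose $P_0$ comes from a causal model in which node $v$ has $t_v$ parents and $f_v$ is $s_v$-Hölder on $[0,1]^{t_v}$. Then
$$\mathbb E\|\bar\pi_n-p_0\|^2\lesssim\max_v\,n^{-2s_v/(2s_v+t_v)}\log^3n.$$

Without bagging, parts 2 and 3 hold with the square roots of these rates.

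Parts 1 and 2 allow discrete or singular features, which the simulator never produces. The rate in part 2 is minimax up to logarithms (Stone, 1982). In part 3, the exponent depends on the in-degrees rather than on $d$. The prior knows neither the graph nor the smoothness.

### 5.3 Networks

Suppose a network is within $\delta$ of $\pi_k$ in root mean square under $P_0$. By convexity, its bagged version is within $\delta$ of the bagged PPD, so Theorem 4.1 applies up to this error.

One type of architecture needs no such assumption. The proofs of Theorems 3.1 and 4.1 only use that $\Pi(\cdot\mid x_{1:N})$ is a probability kernel that is symmetric in the rows. It may be the output of any permutation-invariant network applied to the unlabeled table. If an exact Bayesian averaging layer satisfying (F) then processes the labels, both theorems hold for every value of the weights.

## 6 Discussion

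With label noise in the simulator, a PPD learns whenever the prior compresses the labels. The analysis supports three design choices: add label noise, relabel some simulated tables, and bag at inference.

The results have limits. They concern the target of pre-training, and a small pre-training loss does not ensure that a transformer is close to this target on atypical data. Convergence is in mean square, and we make no almost sure claim. Theorem 5.2 answers the predictive version of Nagler's question for an idealized causal prior, without asserting that the posterior contracts. Finally, the condition in Remark 3.4 excludes Gaussian regression. It would be useful to know the weakest substitute for (F).

## A Proofs

Write $Z_i=(Y_i,X_i)$, $Z=(Y,X)$, and $q(Z)=q(Y\mid X)$.

### A.1 Two Lemmas

**Lemma A.1.** Fix $x$ and suppress it. For every probability vector $q\ge\eta$:

- (a) $\sum_y p_0\,q/p^*\le1$.
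- (b) $\sum_y p_0\log(p^*/q)\ge2\,\mathrm{TV}(q,p^*)^2$.
- (c) If $q$ is an average of probability vectors $q_\omega\ge\eta$, and $u$ is the same average of $p^*/q_\omega-1$, then $\mathrm{TV}(q,p^*)^2\le\sum_y p_0\min(1,u_+)^2$.

*Proof.* Let $w=p_0/p^*$ and $c=c(x)$. We have $w\le c$, and $w(y)<c$ only if $p^*(y)=\eta\le q(y)$. Hence $\sum w(q-p^*)\le c\sum(q-p^*)=0$, which is (a). Similarly, $\sum w\,p^*\log(p^*/q)\ge c\,\mathrm{KL}(p^*\|q)$, and Pinsker's inequality gives (b).

For (c), Jensen's inequality gives $1-q/p^*\le p^*/q-1\le u$. If $p^*(y)>q(y)$, then $p^*(y)>\eta$ and so $p^*(y)\le p_0(y)$. Therefore

$$\mathrm{TV}(q,p^*)=\sum_y p^*(1-q/p^*)_+\le\sum_y p_0\min(1,u_+).$$

Now square and apply Jensen's inequality. ∎

**Lemma A.2.** Let $U=p^*(Z)/\pi_n(Z)-1$ and $A\subseteq\{1,\dots,n\}$. For every bounded function $\phi=\phi(Z;\mathcal D_A)$ with $\phi\le\eta$,

$$\mathbb E[\phi U]-\frac1\eta\,\mathbb E[\phi^2]\le\frac{r_{n+1}}{n+1-|A|}.$$

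*Proof.* Put $N=n+1$, $Z_N=Z$, and $Q=Q(Y_{1:N}\mid X_{1:N})$. Given $\mathcal D_N$, draw $p$ from the posterior $Q^{-1}\prod_i p(Z_i)\,d\Pi(p\mid X_{1:N})$. Since $\Pi(\cdot\mid X_{1:N})$ is symmetric in the rows,

$$\mathbb E\Big[\frac1{p(Z_i)}\,\Big|\,\mathcal D_N\Big]=\frac1Q\int\prod_{j\ne i}p(Z_j)\,d\Pi(p\mid X_{1:N})=\frac1{\pi(Y_i\mid X_i,(Z_j)_{j\ne i})}.\tag{3}$$

Suppress $\mathcal D_A$ in $\phi$, and define

$$g(x)=\sum_y p_0(y\mid x)\Big\{\phi(y,x)+\frac{\phi(y,x)^2}\eta\Big\},\qquad G=\sum_{i\le N,\ i\notin A}\Big\{\phi(Z_i)\frac{p^*(Z_i)}{p(Z_i)}-g(X_i)\Big\}.$$

For $i\notin A$, swapping rows $i$ and $N$ changes neither $\mathcal D_A$ nor the law of the data. So (3) yields

$$\mathbb EG=(N-|A|)\{\mathbb E[\phi U]-\mathbb E[\phi^2]/\eta\}.$$

Let $R=Q/\prod_i p^*(Z_i)$, so that $\mathbb E\log R=-r_N$. By Jensen's inequality, $\mathbb EG-r_N\le\log\mathbb E[e^GR]$. It remains to show that

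$$\mathbb E[e^GR]=\mathbb E\int e^G\prod_{i=1}^N\frac{p(Z_i)}{p^*(Z_i)}\,d\Pi(p\mid X_{1:N})\le1.$$

Condition on the features and fix $p$. The labels are then independent with laws $p_0(\cdot\mid X_i)$. First fix the labels in $A$ and sum over the others. We have $p^*/p\le1/\eta$, hence $\phi p^*/p\le1$. Since $e^a\le1+a+a^2$ for $a\le1$, Lemma A.1(a) shows that row $i\notin A$ contributes the factor

$$e^{-g(X_i)}\sum_y\frac{p_0\,p}{p^*}\,e^{\phi p^*/p}\le e^{-g(X_i)}\{1+g(X_i)\}\le1.$$

Each row in $A$ then contributes $\sum_y p_0\,p/p^*\le1$. ∎

Taking $\phi=0$ confirms that $r_{n+1}\ge0$.

### A.2 Proof of Theorem 3.1 and Corollary 3.2

The first inequality is Lemma A.1(b). For the second, apply Lemma A.2 with $A=\emptyset$ and the constant $\phi=\lambda\eta$, where $\lambda\in(0,1]$. This gives $\mathbb EU\le\tau_n/\lambda+\lambda$. Optimizing over $\lambda$,

$$\mathbb EU\le2\sqrt{\tau_n}\quad\text{if }\tau_n\le1,\tag{4}$$

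and $\mathbb EU\le\tau_n+1$ otherwise. In both cases,

$$\mathbb EL(\pi_n)-L(p^*)=\mathbb E\log(1+U)\le\log(1+\mathbb EU)\le2\sqrt{\tau_n}.$$

In the corollary, $r_n=o(n)$ is sufficient by the theorem. It is necessary by (1) and the bound $L(q)-L(p^*)\le\|q-p^*\|/\eta$, valid for $q\ge\eta$. The last claim follows from (2). ∎

### A.3 Proof of Theorem 3.3

Let $b_j(x)$ be the $j$th binary digit of $x$. For $j\ge1$, let $p_j(y\mid x)$ equal $3/4$ if $y=b_j(x)$ and $1/4$ otherwise.

**Lemma A.3.** There are $c_1,m_0>0$ such that, for every real $m\ge m_0$, some prior $\Pi^m=\frac12\delta_{p_0}+\frac1{2M}\sum_{j=1}^M\delta_{p_j}$ satisfies $\mathbb E\|\pi_n-p_0\|^2\ge c_1/\sqrt m$ whenever $|n-m|\le2\sqrt m$.

*Proof.* Let $N=n+1$ and $E_j=\#\{i\le N:Y_i\ne b_j(X_i)\}$. The $E_j$ are iid $\mathrm{Bin}(N,1/2)$. Denote their distribution function by $F$, and draw $p$ from the posterior given $\mathcal D_N$.

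With $a=\pi_n(1\mid X)\in[1/4,3/4]$, we have

$$\mathbb EU=\mathbb E\frac{(a-1/2)^2}{a(1-a)}\le\frac{16}3\,\mathbb E\|\pi_n-p_0\|^2.$$

By (3), $\mathbb EU$ is also the mean of $N^{-1}\sum_i\{2p(Z_i)\}^{-1}-1$. This quantity is zero for $p=p_0$ and equals $\frac4{3N}(E_j-N/4)$ for $p=p_j$. Hence, for any $t$,

$$4N\,\mathbb E\|\pi_n-p_0\|^2\ge(t-N/4)\,\mathbb P(p\ne p_0)-\mathbb E\big(t-\min_{j\le M}E_j\big)_+.\tag{5}$$

*Choice of $M$ and $t$.* Let $\kappa(a)$ be the KL divergence of $\mathrm{Bernoulli}(a)$ from a fair coin. Then $\kappa(1/4)<0.14$ and $\kappa'(1/4)=-\log3$. Take $M=\lceil\exp\{\kappa(1/4)m-\sqrt m\}\rceil$, and let $t$ be the smallest integer with $MF(t)\ge1$.

The standard binomial estimate gives $\log F(h)=-N\kappa(h/N)+O(\log N)$ for integers $0\le h\le N/2$. For $h=N/4+u$ with $u=O(\sqrt m)$, it follows that

$$\log\{MF(h)\}=\kappa(1/4)(m-N)-\sqrt m+u\log3+O(\log m).$$

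For large $m$, we conclude that $\sqrt m/2\le t-N/4\le2\sqrt m$ and $t\le N/3$.

*The last term in (5).* For $h\le t$, we have $\mathbb P(E_1=h-1)\le\mathbb P(E_1=h)/2$. Since $MF(t-1)<1$, a union bound gives $\mathbb P(\min_jE_j\le t-i)\le2^{1-i}$ for $i\ge1$. So this term is at most $2$.

*The posterior mass of the code.* The likelihood ratio of $p_j$ to $p_0$ is $R(E_j)$, where $R(h)=2^N(1/4)^h(3/4)^{N-h}$. The posterior odds of $p\ne p_0$ are at least

$$W=\frac1M\sum_{j=1}^MR(E_j)\mathbf 1\{E_j\ge t\}.$$

Its mean is $\mu=\mathbb P\{\mathrm{Bin}(N,1/4)\ge t\}$. By the central limit theorem, $\mu\ge\mu_0$ for an absolute constant $\mu_0>0$ and large $m$. Each summand of $W$ is at most

$$R(t)/M\le R(t)F(t)\le2R(t)\,\mathbb P(E_1=t)\le2\mu.$$

Thus $\mathrm{Var}\,W\le2\mu^2$, and the Paley–Zygmund inequality gives $\mathbb P(W\ge\mu/2)\ge1/12$. It follows that $\mathbb P(p\ne p_0)\ge\mu_0/36$. The right side of (5) is therefore at least $\mu_0\sqrt m/72-2$. ∎

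**Part 1.** Split $[0,1]$ into $J$ equal cells and put $m=n/J\ge m_0$. Use independent, rescaled copies of $\Pi^m$ on the cells, and call this prior $\Pi_{n,J}$. It gives mass $2^{-J}$ to $p_0$, so $r_{n+1}\le J$.

The loss $\|\pi_n-p_0\|^2$ is the average of $J$ cell losses in $[0,1]$, which are independent given the cell counts. By Chebyshev's inequality, each count is within $2\sqrt m$ of $m$ with probability at least $3/4$. By Markov's inequality, at least half of the counts are in this range with probability at least $1/2$. On that event, Lemma A.3 shows that the loss has conditional mean $\nu\ge c_1/(2\sqrt m)$. This proves part 1.

The conditional variance of the loss is at most $\nu/J$. For $J=\lceil\sqrt n\rceil$ we have $J\nu\to\infty$, so for large $n$,

$$\mathbb P\big(\|\pi_n-p_0\|^2\ge c_1n^{-1/4}/4\big)\ge1/3\quad\text{for the prior }\Pi_{n,\lceil\sqrt n\rceil}.\tag{6}$$

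**Part 2.** Let $q_l(1\mid x)=1/2+1/l$. We take

$$\Pi\propto\sum_{l\ge4}e^{-l^2}\delta_{q_l}+\sum_{k\ge1}v_k\Pi_k,\qquad v_1=1,\quad v_{k+1}=8^{-n_k},$$

with $n_1<n_2<\cdots$ chosen inductively. Since $L(q_l)-L(p_0)=O(l^{-2})$, (2) with $l\asymp n^{1/4}$ gives $r_n=O(\sqrt n)$.

Write $n=n_k$. Let $\Pi_k$ be $\Pi_{n,\lceil\sqrt n\rceil}$ with $p_0$ replaced by $q_l$ in each cell. Here $l$ is so large that $(1-2/l)^n\ge1/2$ and the PPD at size $n$ changes by at most $1/n$ uniformly. Then $\Pi_k$ has finite support that excludes $p_0$.

For a measure $\Gamma$, define the evidence $\mathcal E(\Gamma)=\int\prod_{i\le n}2p(Z_i)\,d\Gamma(p)$. By construction, $\mathcal E(\Pi_k)\ge2^{-\sqrt n-2}$. For discrete $\Gamma$,

$$\mathbb E\sqrt{\mathcal E(\Gamma)}\le\sum_p\Gamma(\{p\})^{1/2}\alpha(p)^n,\qquad\alpha(p)=\mathbb E\sqrt{2p(Z)}.$$

Here $\alpha(p)<1$ for $p\ne p_0$, and $\alpha(q_l)\le e^{-1/(2l^2)}$.

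Let $\Gamma_k$ be the unnormalized prior without the term $v_k\Pi_k$. It consists of three groups. For large $n_k$, each contributes at most $e^{-\sqrt{n/2}}$ to $\mathbb E\sqrt{\mathcal E(\Gamma_k)}$:

- For the atoms $q_l$, use $l^2/4+n/(2l^2)\ge\sqrt{n/2}$ and $\sum_{l\ge4}e^{-l^2/4}\le1$.
- The components $j<k$ have finitely many atoms, so their contribution decays exponentially in $n$.
- The components $j>k$ have total evidence at most $2\cdot8^{-n}\cdot2^n$.

By Markov's inequality, $\mathcal E(\Gamma_k)\le e^{-\sqrt n}$ with probability tending to one. Choose $n_k$ so large that also $e^{-\sqrt n}\le v_k2^{-\sqrt n-2}/n$. On this event, the PPDs of $\Pi$ and $\Pi_k$ differ by at most $1/n$. The claim follows from (6).

**Part 3.** Repeat the construction with $\Pi_k$ uniform on the noiseless rules $y=b_j(x)$, $j\le2^{n_k}$. The bounds on $r_n$ and $\mathcal E(\Gamma_k)$ are unchanged. With probability at least $1/e$, exactly one rule fits all $n_k$ labels. Then $\mathcal E(\Pi_k)=1$, and the PPD of $\Pi_k$ takes only the values $0$ and $1$. Hence $\|\pi_n-p_0\|\ge1/2-1/n$ with probability at least $1/e-o(1)$.

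**Part 4.** Let the second feature be identically zero under $P_0$. The prior draws $k\ge k_0$ with probability proportional to $e^{-3k^4}$, where $k_0$ is a large constant. Given $k$, the first feature is uniform and the second is independent $\mathcal N(0,e^{-8k^3})$. The class probabilities are drawn from $\Pi_{k-1,\lceil\sqrt{k-1}\rceil}$.

Given $N=n+1\ge k_0$ unlabeled rows, the posterior of $k$ is proportional to

$$e^{4k^3N-3k^4}=e^{N^4}\,e^{-(N-k)^2(N^2+2Nk+3k^2)}.$$

So the odds of $k\ne N$ are at most $4e^{-N^2}$, which implies $r_N\le\lceil\sqrt n\rceil+1$. The labels multiply these odds by at most $3^n$. The PPD therefore differs from that of $\Pi_{n,\lceil\sqrt n\rceil}$ by at most $4\cdot3^ne^{-N^2}$, and (6) applies for all large $n$. ∎

### A.4 Proof of Theorem 4.1

**Bias.** Let $u=\min\{1,\mathbb E[U\mid Z]_+\}$, so that $\mathbb E[uU]\ge\mathbb Eu^2$. Lemma A.2 with $A=\emptyset$ and $\phi=\eta u/2$ gives $\mathbb Eu^2\le4\tau_n$. Lemma A.1(c) proves the first claim.

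**Hoeffding decomposition.** Let $h(Z;\mathcal D_k)$ be bounded and symmetric in the training rows. Conditionally on $Z$, it has an orthogonal decomposition

$$h=\sum_{T\subseteq\{1,\dots,k\}}h_{|T|}(Z;\mathcal D_T),\qquad\mathbb E[h\mid Z,\mathcal D_A]=\sum_{T\subseteq A}h_{|T|}(Z;\mathcal D_T).$$

Put $s_j=\binom kj\mathbb Eh_j^2$ and $\rho=k/n$. Let $\bar h$ be the average of $h(Z;\mathcal D_S)$ over all $k$-subsets $S$ of $\{1,\dots,n\}$. Each set $T$ of size $j$ appears in $\bar h$ with coefficient $\binom kj/\binom nj\le\rho^j$. Hence

$$\mathbb E\bar h^2=\sum_{j=0}^k\frac{\binom kj}{\binom nj}\,s_j\le\sum_{j=0}^k\rho^js_j.\tag{7}$$

**Bagging.** Take $h=U=p^*(Z)/\pi_k(Z)-1$ and $U_A=\mathbb E[U\mid Z,\mathcal D_A]$. Since $U_A\le1/\eta$, Lemma A.2 applies with $\phi=\eta^2U_A$. Its left side equals $(\eta^2-\eta^3)\mathbb EU_A^2$. As $\eta\le1/2$,

$$\mathbb EU_A^2\le\frac{2r_{k+1}}{\eta^2(k+1-|A|)}.$$

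Now let $A$ contain each index independently with probability $\rho$. The left side averages to $\sum_j\rho^js_j$. The average of $1/(k+1-|A|)$ is at most $1/\{(k+1)(1-\rho)\}$. So (7) gives

$$\mathbb E\bar U^2\le\frac{2\tau_k}{\eta(1-\rho)}.$$

The average $\bar U^B$ over $B$ random subsets satisfies $\mathbb E(\bar U^B)^2\le\mathbb E\bar U^2+\mathbb EU^2/B$. We may assume $\tau_k\le1$, since the claim is trivial otherwise. By Lemma A.1(a), $\mathbb E(1+U)^{-1}\le1$. Using $1+U\le1/\eta$ and (4),

$$\eta\,\mathbb EU^2\le\mathbb E\frac{U^2}{1+U}=\mathbb EU+\mathbb E\frac1{1+U}-1\le2\sqrt{\tau_k}.$$

Finally, Lemma A.1(c) gives $\mathbb E\|\bar\pi^B_{n,k}-p^*\|^2\le\mathbb E(\bar U^B)^2$. ∎

### A.5 Proof of Theorem 4.2

Draw $p$ from the posterior given $\mathcal D_k$. Let $m_i=\mathbb E[\pi_k\mid\mathcal D_i]=\mathbb E[p\mid\mathcal D_i]$, as a function of $(y,x)$. We first show, without (F), that

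$$\frac1k\sum_{i=0}^{k-1}\mathbb EL(m_i)\le\ell_k.\tag{8}$$

For $\delta>0$, put $c_i(p)=\delta+\int p/(m_i+\delta)\,dP_0$. Conditioning on $\mathcal D_i$ shows that $\mathbb Ec_i(p)\le1+\delta$. Define

$$W=\prod_{i=1}^k\frac1{\{m_{i-1}(Z_i)+\delta\}\,c_{i-1}(p)}.$$

Then

$$\mathbb E[W\,Q(Y_{1:k}\mid X_{1:k})]=\int\mathbb E\prod_{i=1}^k\frac{p(Z_i)}{\{m_{i-1}(Z_i)+\delta\}\,c_{i-1}(p)}\,d\Pi(p)\le1,$$

because for fixed $p$, the $i$th factor has mean at most one given $\mathcal D_{i-1}$. Jensen's inequality yields $\sum_{i<k}\mathbb EL(m_i+\delta)\le k\ell_k+k\log(1+\delta)$. Letting $\delta\downarrow0$ proves (8). By convexity, $L(m_0)\le\mathbb EL(m_i)$, and part 1 follows with $k=n$.

For part 2, consider a random predictor $q\ge\eta$ with mean $m_0$, independent of $Z$. Let $V(q)=\mathbb E\{q(Z)-m_0(Z)\}^2$. Taylor's theorem gives

$$\frac{V(q)}2\le\mathbb EL(q)-L(m_0)\le\frac{V(q)}{2\eta^2}.\tag{9}$$

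Apply the Hoeffding decomposition to $h=\pi_k(Z)-m_0(Z)$, for which $s_0=0$ and $s_k\le1$. We have $V(m_i)=\sum_js_j\binom ij/\binom kj$ and $\sum_{i<k}\binom ij=\binom k{j+1}$. Hence

$$\frac1k\sum_{i=0}^{k-1}V(m_i)=\sum_{j=1}^{k-1}\frac{k-j}{k(j+1)}\,s_j\ge\sum_{j=1}^{k-1}\frac{s_j}{(j+1)^2}\ge\sum_{j=1}^{k-1}4^{-j}s_j.$$

On the other hand, (7) and $k/n\le\eta^2/4$ give $V(\bar\pi_{n,k})/\eta^2\le\sum_{j=1}^k4^{-j}s_j$. By (9),

$$\mathbb EL(\bar\pi_{n,k})\le\frac1k\sum_{i=0}^{k-1}\mathbb EL(m_i)+4^{-k},$$

and (8) finishes the proof. ∎

### A.6 Proof of Lemma 5.1

Under $\Pi$, the coin and the draw from $\Lambda$ are independent of the feature law. Conditioning on features leaves their distribution unchanged. Hence $Q_\Pi=(Q_{\Pi_0}+Q_\Lambda)/2$, which is at least half of either term. ∎

### A.7 Proof of Theorem 5.2

The PPD is defined for all features in $(0,1)^d$. Indeed, each task has a positive feature density bounded by $C(x)\prod_v\sigma_v^{-1}$, with the product over feature nodes, and $\sigma_v^{-1}$ has finite moments of all orders.

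**Prior mass of random networks.** Let $f$ be an $s$-Hölder function of $t$ of the $t'$ inputs of a random network $g$. We claim that, for $\epsilon\le1/2$,

$$-\log\mathbb P(\|g-f\|_\infty\le\epsilon)\lesssim\epsilon^{-t/s}\log^3(1/\epsilon).\tag{10}$$

For $t=0$, use a single edge from the constant unit to the output.

For $t\ge1$, we use Theorem 5 of Schmidt-Hieber (2020). It provides a ReLU network within $\epsilon/2$ of $f$ on $[0,1]^t$, with depth $\Delta\lesssim\log(1/\epsilon)$ and $O\{\epsilon^{-t/s}\log(1/\epsilon)\}$ nonzero weights and biases, all in $[-1,1]$. The constants depend only on $s$, $t$, and the Hölder norm.

Treat biases as edges from the constant unit, and repeatedly delete hidden units without incoming edges. This leaves $H$ edges and at most $H$ hidden units. We may assume $H\ge1$ by adding an edge of weight zero. The prior draws this wiring with probability at least $2^{-H}(H+t'+2)^{-2H}$.

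Perturb each weight by at most $\delta\le1$. By induction, a unit at depth $j$ is bounded by $(2H)^j$ and changes by at most $\delta(2H)^j$. So $\delta=\epsilon(2H)^{-\Delta}/2$ suffices. All weights fall within these tolerances with probability at least $(\delta/10)^H$. Multiplying the two probabilities proves (10).

**Part 1.** Smooth functions on $[0,1]^d$ are dense in $L_1$ of any probability measure. So for every $\delta>0$, some smooth $f$ satisfies $\mathbb E|p_f(1\mid X)-p^*(1\mid X)|\le\delta$. By (10), the event $\|g-f\|_\infty\le\delta$ has positive probability. On it, $L(p_g)-L(p^*)\le2\delta/\eta$. Hence $r_n(\Lambda)=o(n)$ by (2). Lemma 5.1 and Theorem 3.1 give $\mathbb E\|\pi_n-p^*\|^2\to0$.

Wherever $\pi_n$ selects a label that is not optimal,

$$|2p_0(1\mid x)-1|\le\frac{|2p^*(1\mid x)-1|}{1-2\eta}\le\frac{2\,|\pi_n(1\mid x)-p^*(1\mid x)|}{1-2\eta}.$$

The excess misclassification rate is therefore at most $2\|\pi_n-p^*\|/(1-2\eta)$.

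**Part 2.** If $\|g-f\|_\infty\le\epsilon$, bounding KL divergence by $\chi^2$-divergence gives $L(p_g)-L(p_0)\le\epsilon^2/\eta$. This holds for any feature distribution. With $\epsilon\asymp n^{-s/(2s+t)}$, (2) and (10) yield

$$r_n(\Lambda)\lesssim n^{t/(2s+t)}\log^3n.$$

**Part 3.** Here $p^*=p_0$. Let $\epsilon_v=n^{-s_v/(2s_v+t_v)}$. Let $\mathcal B$ contain the tasks with the true graph, mechanisms uniformly within $\epsilon_v$ of $f_v$, and noise scales within $n^{-1/2}$ of $\sigma_v$.

For a task in $\mathcal B$, the chain rule along the graph writes the KL divergence between the laws of all nodes as a sum of expected Gaussian divergences. For large $n$, this sum is $O(\sum_v\epsilon_v^2)$. By data processing, the same bound holds for $\mathrm{KL}(P_0\|P)$, where $P$ is the task's law of $(Y,X)$.

A conditional KL divergence is at most the joint one. Jensen's inequality and (10) therefore give

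$$r_n(\Pi_0)\le\mathrm{KL}\Big(P_0^n\,\Big\|\int P^n\,d\Pi_0\Big)\le n\sup_{P\in\mathcal B}\mathrm{KL}(P_0\|P)-\log\Pi_0(\mathcal B)\lesssim\max_v\,n^{t_v/(2s_v+t_v)}\log^3n.$$

In parts 2 and 3, Lemma 5.1 transfers the redundancy bound to $\Pi$. Theorem 4.1 with $k=\lfloor n/2\rfloor$ gives the rates for $\bar\pi_n$, and Theorem 3.1 gives their square roots for $\pi_n$. ∎
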